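# Mixtures of Dense Markov Random Fields Are Learnable: Unmixing via Calibrated Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single Markov random field (MRF) of bounded width can be learned in polynomial time on any graph. For mixtures of MRFs, known guarantees need sparse graphs and non-degenerate components, and they exclude even two mean-field Ising models. We give a polynomial-time algorithm that properly learns, in total variation distance, any mixture of a fixed number of mean-field MRFs of fixed order and width. It works at every temperature and assumes no separation, rank condition or minimum weight. The same guarantee covers long-range lattice models and degree-normalized models on any known graph. For arbitrary bounded-width components on unknown graphs, the running time is $n^{O(\log(n/\epsilon)/\log\log(n/\epsilon))}\,\mathrm{poly}(1/\epsilon)$. The proof combines two facts. A calibrated prediction of a few coordinates must be close to a short sum of exponentials of polynomials, and after a few more coordinates are fixed, such a sum has only one decomposition.

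## 1 Introduction

Data pooled from several sources rarely follow one graphical model. A natural description is a mixture: a hidden label selects one of $k$ Markov random fields, each with its own graph and parameters, and we observe one draw from it [1, 2].

Two special cases are well understood. When $k=1$, polynomial-time learning is possible for bounded degree [3, 4], and more generally for bounded *width*, the total interaction strength at a vertex [5]. When there are no edges, the model is a mixture of product distributions, and it is learnable in polynomial time for fixed $k$ without further assumptions [6, 7].

Much less is known when edges and a hidden label are both present. Anandkumar, Hsu, Huang and Kakade [2] require small (local) separators in the union of the graphs, rank conditions, and a variable that is independent of the rest given the label. Gordon, Mazaheri, Rabani and Schulman [8] treat non-degenerate mixtures on a known sparse directed graph. Neither applies to Curie–Weiss, block spin or Hopfield models, in which every pair of variables may interact. This leads to our question:

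<p align="center"><i>Can a mixture of a fixed number of dense MRFs be learned in polynomial time, with no separation between its components?</i></p>

We prove that it can. We also give what is, to our knowledge, the first subexponential-time algorithm for mixtures of arbitrary bounded-width MRFs. In that generality our bound is quasi-polynomial, and we do not know whether it can be made polynomial.

### 1.1 Technical Challenges

**Challenge 1: No Small Separators.** Earlier methods condition on the neighbors of a few vertices and then decompose a small tensor. In a dense graph this means conditioning on almost the whole sample, so the same event never occurs twice.

**Challenge 2: An Unknown Posterior.** One could instead predict a few coordinates from the others. The correct prediction depends on the posterior of the label, which involves every parameter of every component. Fitting it is a non-convex problem.

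**Challenge 3: Ambiguous and Unnormalized Components.** Different mixtures can define the same distribution. Moreover, at low temperature a candidate component cannot in general be sampled or normalized efficiently [9]. Standard hypothesis selection [10] is therefore unavailable.

### 1.2 Overview of Our Contribution

We replace conditioning by *calibration*. Fix a constant-size set of coordinates, called a window. We compute a predictor of the window whose errors are uncorrelated with a suitable family of tests. The predictor need not be accurate. Nevertheless, its output at a typical sample is nearly a linear combination of the components' conditional laws at that sample. Each sample thus yields an explicit decomposition problem of constant size.

We then prove that these problems have stable, unique solutions. After splitting the cube into constantly many subcubes, any two components either nearly coincide or differ in many disjoint leading monomials. Sums of exponentials of polynomials with the second property determine their summands.

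Combining the windows gives a polynomial-size list containing every significant component. A tournament that uses no partition functions selects the final mixture.

## 2 Preliminaries

Write a polynomial on $\{\pm1\}^n$ as $H(x)=\sum_I \hat H(I)x_I$, where $x_I=\prod_{v\in I}x_v$. Its *width* is $\max_v\sum_{I\ni v}|\hat H(I)|$. Let $P_H(x)\propto e^{H(x)}$.

**Definition 2.1 (MRF Mixture).** A $(k,t,\lambda)$-mixture is a distribution $P=\sum_{j=1}^k w_jP_j$, where $w$ is a probability vector, $P_j=P_{H_j}$, and each $H_j$ has degree at most $t$ and width at most $\lambda$.

Ising models are the case $t=2$. Given independent samples from $P$, we want the weights and polynomials of a $(k,t,\lambda)$-mixture $\hat P$ with $\mathrm{TV}(P,\hat P)\le\epsilon$. The running time depends on how well a reference measure covers the interactions.

**Definition 2.2 (Coverage).** A *profile* $q$ assigns to each vertex $v$ a distribution $q_v$ on $\{I: v\in I,\ |I|\le t\}$. It *$(\kappa,d)$-covers* $H$ if, for each $v$, after omitting at most $d$ exceptional sets $I$,
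$$\sum_{I\ni v}\frac{\hat H(I)^2}{q_v(I)}\le\kappa \qquad(\text{with } 0/0=0).$$

The learner is given $q$, $d$ and $\kappa\ge2$, but not the exceptional sets. The *flat profile* $q_v(I)=1/\big(t\binom{n-1}{|I|-1}\big)$ uses no knowledge of the graphs. It covers every width-$\lambda$ polynomial with $\kappa\le t\lambda^2n^{t-1}$. For a mean-field model, with $|\hat H(I)|=O(n^{1-|I|})$, it gives $\kappa=O(1)$.

**Notation.** We treat $k,t,d$ and $\lambda\ge1$ as constants, and all implicit constants and exponents may depend on them. Real arithmetic and exponentials have unit cost. Let $\ell(u)=\log u/\log\log u$.

For a polynomial, $\|H\|=\sum_{I\ne\emptyset}|\hat H(I)|$, and $H^{>s}$ is its part of degree greater than $s$. For vectors and matrices, $\|\cdot\|_2$ is the Euclidean or operator norm, and $V^+$ is the pseudoinverse.

For a window $T\subseteq[n]$, write $x=(y,\xi)$ with $y=x_T\in Y=\{\pm1\}^T$. Let $e_y\in\mathbb R^Y$ be the indicator vector of $y$. The *local potential* of component $j$ is
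$$A_j^\xi(y)=\sum_{I\cap T\neq\emptyset}\hat H_j(I)x_I .$$
As a polynomial in $y$, it has degree at most $t$, no constant term, and coefficients in $[-\lambda,\lambda]$. We call any such polynomial *admissible*. Let $V_j(\xi)=(e^{A_j^\xi(y)})_{y\in Y}$, and let $Z_j(\xi)$ be the sum of its entries. Then $P_j(\cdot\mid\xi)=V_j/Z_j$.

## 3 A Substitute for Conditioning: Calibrated Prediction

We first explain what calibration reveals about a mixture. The following lemma combines multicalibration [11] with kernel approximation of smooth functions of linear forms [12].

**Lemma 3.1 (Calibration against Local Potentials).** *Suppose $q$ $(\kappa,d)$-covers $H_1,\dots,H_k$. Let $T$ be a nonempty window of constant size and $\delta,\theta\in(0,1/16)$. From samples of any distribution on the cube, in time $\mathrm{poly}(n,1/\delta,1/\theta)\,\kappa^{O(\ell(1/\delta))}$, one can compute a predictor $p$ that maps $\xi$ to a distribution on $Y$ and can be evaluated in the same time. With probability $1-\theta$,*
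$$\big|\mathbb E\big[F(\xi)\,\langle c(p(\xi)),\,e_y-p(\xi)\rangle\big]\big|\le4\delta \tag{1}$$
*for every product $F$ of at most $4k$ entries of $V_1(\xi),\dots,V_k(\xi)$ and every map $c$ into the unit ball of $\mathbb R^Y$.*

Suppose for a moment that $\delta=0$ and that the matrix $V=[V_1,\dots,V_k]$ has full column rank at every $\xi$. Put $\Gamma=\det(V^\top V)$ and
$$g(\xi)=\Gamma\,(\mathrm{Id}-VV^+)\,p(\xi). \tag{2}$$
Since $\Gamma V^+=\mathrm{adj}(V^\top V)V^\top$, the vector $g$ is a polynomial in the entries of $V$, so (1) applies to it.

Whatever the posterior of the label is, $\mathbb E[e_y\mid\xi]$ lies in the column span of $V$. Hence $\mathbb E\langle g,e_y\rangle=0$, and (1) gives
$$\mathbb E\big[\Gamma\,\|(\mathrm{Id}-VV^+)p\|_2^2\big]=0 .$$
The known vector $p(\xi)$ therefore has the form $\sum_j\gamma_je^{A_j^\xi}$. It remains to remove the rank assumption and to recover the exponents from this sum.

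## 4 Unmixing via Separated Windows

### 4.1 Uniqueness of Separated Sums

**Definition 4.1 (Separation).** Two polynomials with difference $R$ are *$(M,\tau,\zeta)$-separated* if there is $s\ge1$ such that $\|R^{>s}\|\le\zeta$ and $R$ has $M$ pairwise disjoint monomials of degree $s$ with coefficients of magnitude at least $\tau$. These monomials are the *witnesses*. The pair is *$M$-separated* if this holds with $\zeta=0$ and some $\tau>0$. A family is separated if each of its pairs is.

We do not assume separation. It can always be obtained by fixing a few variables.

**Lemma 4.2 (Partition).** *Fix $K,M$ and $\omega\ge3$. Let $H_1,\dots,H_K$ have degree at most $t$, and let $0<a\le1/(10tK^2(n+1)^t)$. From these polynomials one can build, in polynomial time, a decision tree of depth at most $t^2K^2M$ with the following property. Each leaf subcube $\mathcal C$ has a scale*
$$\tau\in\{a^{(\omega+1)^i}:0\le i\le tK^2\},\qquad \zeta:=\tau^\omega,$$
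*such that every pair, restricted to $\mathcal C$, either satisfies $\|H_i-H_j\|\le\zeta$ or is $(M,\tau,\zeta)$-separated.*

As $2\zeta<\tau$, the first alternative is an equivalence relation. We call its classes *clusters* and choose a *representative* of each. The *core* $T_0$ of the leaf is a nonempty set of at most $tK^2M$ free coordinates containing all witnesses.

A *term* of degree at most $t$ is a function $\pm e^A$ with $\deg A\le t$. A family of terms is separated if its exponents are. The next lemma is the main algebraic step.

**Lemma 4.3 (Exact Uniqueness).** *For all $t\ge0$ and $K\ge1$ there is $M(t,K)$ such that, on a cube of any dimension, two $M(t,K)$-separated families of at most $K$ terms of degree at most $t$ have the same sum only if they are equal. Empty families are allowed, so every such family is linearly independent.*

**Remark 4.4 (Why must the witnesses be disjoint?).** For $S=\frac1n\sum_{v\ge2}x_v$ we have $e^{x_1S}+e^{-x_1S}=e^S+e^{-S}$. The exponents on the left differ in $n-1$ leading monomials, and yet the decomposition is not unique. All of those monomials contain $x_1$.

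From now on $M=\max\{M(t,2k),t+1\}$, and windows have size at most $m_0=4tk^2M+t$.

**Lemma 4.5 (Stable Uniqueness).** *There is a constant $E$ with the following property. Let $\tau\le1/2$, and let $(A_j)$ and $(A'_i)$ be nonempty $(M,\tau,\zeta)$-separated families of at most $2k$ admissible polynomials on a window.*

*(a) The matrix $V=[e^{A_j}]_j$ satisfies $\det(V^\top V)+\zeta\ge\tau^E$.*

*(b) Let $\Delta_j=\min\{1,\min_i\|A_j-A'_i\|\}$. For all coefficients $c_j,c'_i\in[-1,1]$ and every $j$,*
$$(\tau|c_j|\Delta_j)^E\le\Big\|\sum_l c_le^{A_l}-\sum_i c'_ie^{A'_i}\Big\|_2+\zeta .$$

Consider a leaf and a window $T\supseteq T_0$ of free coordinates. The local potentials of the representatives are $(M,\tau/2,\zeta)$-separated at *every* $\xi$ consistent with the leaf. Let $V$ now have one column per representative. If $\omega\ge2E+1$, then (a) and the adjugate formula give
$$\Gamma=\det(V^\top V)\ge\tau^{2E+1},\qquad \|V^+\|_2\le Z_j\|V^+\|_2\le\tau^{-E'}, \tag{3}$$
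where the constant $E'$ does not depend on $\omega$.

### 4.2 From Predictions to a Short List

For a distribution $\rho$ on $Y$, define $\texttt{Decode}(\rho)$ by exhaustive search on a grid of mesh $\zeta^2$. It looks for an $(M,\tau/4,2\zeta)$-separated family $(A'_i)$ of between $1$ and $k$ admissible polynomials, and coefficients $|c'_i|\le\tau^{-E'}$, such that
$$\Big\|\rho-\sum_ic'_ie^{A'_i}\Big\|_2\le2\zeta^{1/4}.$$
It returns the first such family, or $\{0\}$ if there is none.

**Lemma 4.6 (Local Recovery).** *Let $\omega$ be a sufficiently large constant. Let $\mathcal C$ be a leaf for $H_1,\dots,H_k$, and let $T\supseteq T_0$ be a window of free coordinates. Suppose $p$ satisfies (1) under $P(\cdot\mid\mathcal C)$ with $\delta=\zeta$. Let $j$ represent a cluster of probability at least $\tau$ under $P(\cdot\mid\mathcal C)$. Then, with probability at least $1-\tau$ over $x\sim P_j(\cdot\mid\mathcal C)$, some $A\in\texttt{Decode}(p(\xi))$ satisfies $\|A-A_j^\xi\|\le\tau^3$.*

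A polynomial of degree $t$ is determined by its values on a Hamming ball of radius $t$. One good sample, decoded on all windows $T_0\cup I$ with $|I|\le t$, therefore determines its component on the whole leaf.

**Lemma 4.7 (List Recovery).** *Suppose $q$ $(\kappa,d)$-covers $H_1,\dots,H_k$. For $\epsilon'\in(0,1)$, in time $\mathrm{poly}(n/\epsilon')\,\kappa^{O(\ell(n/\epsilon'))}$, one can compute a list $\mathcal L$ of $\mathrm{poly}(n/\epsilon')$ polynomials of degree at most $t$ and width at most $\lambda$. With probability $0.95$, every $H_j$ with $w_j\ge\epsilon'$ is within $\epsilon'$ of a member of $\mathcal L$.*

### 4.3 The `Unmix` Algorithm

**Lemma 4.8 (Selection without Partition Functions).** *There is $\epsilon'=(\epsilon/n)^{O(1)}$ such that, given a list with the property in Lemma 4.7, one can find a $(k,t,\lambda)$-mixture within total variation distance $\epsilon$ of $P$. This takes time $\mathrm{poly}(n/\epsilon,|\mathcal L|)$ and succeeds with probability $0.95$.*

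> **Algorithm 1** `Unmix`
>
> 1. Choose $\epsilon'$ as in Lemma 4.8. Set $a=c_0\epsilon'/(n+1)^t$ for a small constant $c_0$.
> 2. For every subcube $\mathcal C$, core $T_0$ and scale $\tau$ within the bounds of Lemma 4.2 for $K=k$:
>    - For each set $I$ of at most $t$ free coordinates, calibrate a predictor of $T_0\cup I$ under $P(\cdot\mid\mathcal C)$, with $\delta=\tau^\omega$.
>    - Draw $O(1/\tau)$ fresh points from $P(\cdot\mid\mathcal C)$. At each point, decode all predictions and interpolate polynomials on $\mathcal C$.
> 3. Join these polynomials across subcubes to form $\mathcal L$.
> 4. Return the mixture selected by Lemma 4.8.

**Theorem 4.9 (Learning MRF Mixtures).** *Let $P$ be a $(k,t,\lambda)$-mixture whose components are $(\kappa,d)$-covered by $q$. With probability $0.9$, `Unmix` returns a $(k,t,\lambda)$-mixture $\hat P$ with $\mathrm{TV}(P,\hat P)\le\epsilon$. Its running time and sample size are at most*
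$$\mathrm{poly}(n/\epsilon)\cdot\kappa^{O(\log(n/\epsilon)/\log\log(n/\epsilon))}.$$

**Corollary 4.10.** *Every $(k,t,\lambda)$-mixture can be properly learned in time $n^{O(\ell(n/\epsilon))}\mathrm{poly}(1/\epsilon)$. The time is $\mathrm{poly}(n/\epsilon)$ if, for some $L=(\log n)^{O(1)}$, the components are of one of the following kinds:*

*(a) mean-field models on unknown graphs, with $|\hat H(I)|\le L\,n^{1-|I|}$;*

*(b) Ising models on a known graph, with $|\hat H(\{u,v\})|\le L/\max(\deg u,\deg v)$;*

*(c) Ising models on known sites of $\mathbb Z^D$, with $D$ fixed and $|\hat H(\{u,v\})|\le L\|u-v\|_2^{-D}$.*

*In each case, a constant number of interactions per vertex, at unknown locations, may violate the stated bound.*

## 5 Proof Sketch

**Eliminating terms.** Suppose a separated sum vanishes. Divide it by one of its terms and take the difference along one coordinate. This deletes that term and splits each other term in two. A schedule of the kind used in Bergelson's PET induction [13] deletes, in boundedly many steps, all terms outside one chosen group with a common top-degree part. We choose the coordinates so that this group never vanishes. Such a choice exists because the exponential of a polynomial with many disjoint top-degree monomials is not a short sum of lower-degree terms. The surviving group gives a contradiction.

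**Finding the sample's own component.** Section 3 places $p(\xi)$ in the span of the components, but the sample's own component might have coefficient zero. A second test rules this out. It multiplies the coefficient of component $j$ by a polynomial that vanishes exactly when $A_j^\xi$ is on the decoded list. This product is nearly zero under the prediction, so by calibration it is nearly zero under the data.

**Selecting a mixture.** We apply Lemma 4.2 to two candidate tuples together. A mixture of these $2k$ components is essentially determined by the masses it gives to each leaf and cluster. The rows of $V^+$ estimate those masses from data. They also estimate the marginals of any candidate component that is present in the data.

## 6 Additional Related Work

**Mixtures without separation.** Polynomial-time algorithms for a fixed number of components are known for Gaussians [14, 15] and product distributions [6, 7]. Merging components across a gap in scale follows Moitra and Valiant [14]. Deriving stability from exact identifiability through real algebraic geometry follows Belkin and Sinha [15]. For product mixtures, the exponent of any statistical query algorithm must grow with $k$ [7].

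**Removing one component at a time.** Chen and Moitra [7] reduce the number of product components by conditioning on coordinates. Kwon, Mannor, Caramanis and Efroni [16] remove one hidden context per checkpoint when comparing latent Markov decision processes. Lemma 4.3 also spends one coordinate per removal, but with dense interactions each removal creates new terms. Lowering a degree by querying a maximal family of disjoint monomials is a standard device in query complexity [17].

**Calibration and single models.** Calibration has been used to learn single-index models [18]. Here it is used to expose latent components, and the predictor may remain inaccurate. Recent work studies low-order statistics for a single Ising model [19] and mixtures of exponential families [20]. Our output is a set of parameters. Producing new samples from a learned model is a separate problem [21].

## 7 Conclusion and Future Work

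We showed that neither sparsity nor separation is needed to learn a mixture of a fixed number of MRFs in polynomial time. Two questions remain.

**Unknown Graphs of Intermediate Degree.** On an unknown graph of degree $\sqrt n$, our bound is only quasi-polynomial. The sole superpolynomial step is Lemma 3.1, so learning a profile with polylogarithmic $\kappa$ would close the gap.

**Size of the Exponent.** The exponent obtained from Lemmas 4.3 and 4.5 grows extremely fast with $k$ and $t$. We have not tried to optimize it.

## References

1. M. Meilă, M. Jordan. Learning with mixtures of trees. JMLR, 2000.
2. A. Anandkumar, D. Hsu, F. Huang, S. Kakade. Learning high-dimensional mixtures of graphical models. arXiv:1203.0697, 2012.
3. G. Bresler. Efficiently learning Ising models on arbitrary graphs. STOC, 2015.
4. M. Vuffray, S. Misra, A. Lokhov, M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. NeurIPS, 2016.
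5. A. Klivans, R. Meka. Learning graphical models using multiplicative weights. FOCS, 2017.
6. J. Feldman, R. O'Donnell, R. Servedio. Learning mixtures of product distributions over discrete domains. SIAM J. Comput., 2008.
7. S. Chen, A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. STOC, 2019.
8. S. Gordon, B. Mazaheri, Y. Rabani, L. Schulman. Causal inference despite limited global confounding via mixture models. CLeaR, 2023.
9. A. Sly, N. Sun. The computational hardness of counting in two-spin models on $d$-regular graphs. FOCS, 2012.
10. L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
11. Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.
12. S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. SIAM J. Comput., 2011.
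13. V. Bergelson. Weakly mixing PET. Ergodic Theory Dynam. Systems, 1987.
14. A. Moitra, G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. FOCS, 2010.
15. M. Belkin, K. Sinha. Polynomial learning of distribution families. FOCS, 2010.
16. J. Kwon, S. Mannor, C. Caramanis, Y. Efroni. RL in latent MDPs is tractable: online guarantees via off-policy evaluation. arXiv:2406.01389, 2024.
17. H. Buhrman, R. de Wolf. Complexity measures and decision tree complexity: a survey. Theoret. Comput. Sci., 2002.
18. A. Gollakota, P. Gopalan, A. Klivans, K. Stavropoulos. Agnostically learning single-index models using omnipredictors. NeurIPS, 2023.
19. A. Jayakumar, S. Shukla, M. Vuffray, A. Lokhov, S. Misra. Computationally sufficient statistics for Ising models. arXiv:2602.12449, 2026.
20. M. Sood, D. Shah. Learning mixtures of exponential family. arXiv:2611.15698, 2026.
21. A. Risteski, T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.
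22. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

## Appendix A. Additional Preliminaries

We use three elementary facts and one published theorem.

**(F1)** Fixing variables does not increase $\|R^{>s}\|$. It changes the coefficient of a degree-$s$ monomial on the remaining variables by at most $\|R^{>s}\|$.

**(F2)** If $\|H-H'\|\le\zeta$ on a subcube, the two conditional laws have density ratio at least $e^{-2\zeta}$. Their total variation distance is thus at most $2\zeta$.

**(F3)** Under a width-$\lambda$ model, given the coordinates outside $U$, every assignment to $U$ has probability at least $(2e^{2\lambda})^{-|U|}$. In particular, conditioning on a leaf costs only a constant factor in samples.

**(F4) Łojasiewicz inequality** [22, Corollary 2.6.7]. If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|g|^N\le C|f|$ for some constants $N,C$.

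The constants are chosen in the order $M,m_0,E,E',\omega,c_0$ and are built into the algorithm. We assume that $n$ exceeds a large constant. Otherwise, we estimate $P$ directly and search a parameter grid.

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 3.1

**Features.** Let $m=|T|$ and $q_T=\frac1m\sum_{v\in T}q_v$. Let $X$ collect the exceptional sets of all components at all $v\in T$, so $|X|\le kmd$. For each $j$,
$$\sum_{I\cap T\ne\emptyset,\ I\notin X}\hat H_j(I)^2/q_T(I)\le m^2\kappa .$$
A product $F$ as in the lemma equals $e^{z}$ with $z=\sum_{I\cap T\neq\emptyset}b_I\xi_{I\setminus T}$, where $b$ is a sum of at most $4k$ vectors $(\pm\hat H_j(I))_I$. Hence $\sum_I|b_I|\le\Lambda:=4km\lambda$. Write $z=z_0+z_1$, where $z_1$ collects the sets in $X$.

Let $N=n^{O(1)}$ be the number of sets $S\subseteq[n]\setminus T$ with $|S|\le kmdt$. Define the unit vectors
$$\phi_0(\xi)=\big(\sqrt{q_T(I)}\,\xi_{I\setminus T}\big)_I,\qquad \phi_1(\xi)=N^{-1/2}(\xi_S)_{|S|\le kmdt},$$
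$$\Phi=\phi_1\otimes\frac1{\sqrt{D+1}}\bigoplus_{r=0}^D\phi_0^{\otimes r}.$$
Inner products $\langle\Phi(\xi),\Phi(\xi')\rangle$ can be computed in time $\mathrm{poly}(n,D)$.

The function $z_0$ is a linear functional of $\phi_0$ with norm at most $4km\sqrt\kappa$. The function $e^{z_1}$ depends on at most $kmdt$ variables, so by Parseval it is a linear functional of $\phi_1$ with norm at most $e^\Lambda\sqrt N$. Consequently $e^{z_1}\sum_{r\le D}z_0^r/r!$ is a linear functional of $\Phi$ with norm at most
$$W=e^\Lambda\sqrt N\,(D+1)(4km\sqrt\kappa)^D .$$
It differs from $F$ by at most $e^{2\Lambda}\Lambda^{D+1}/(D+1)!$. This is at most $\delta$ for some $D=O(\ell(1/\delta))$.

**Calibration.** Put $\alpha=\delta/W$. Let $\mathcal G$ be a Euclidean $\alpha$-net of the simplex on $Y$, of size $\alpha^{-O(1)}$, and put $\beta=\alpha/|\mathcal G|$. Maintain a simplex-valued function $f(\xi)$, initially uniform, and let $p$ be its rounding to $\mathcal G$. For $\rho\in\mathcal G$ define
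$$\mu_\rho=\mathbb E\big[\mathbf 1\{p=\rho\}\,(e_y-f)\otimes\Phi\big],$$
measured in the Euclidean norm of the tensor product.

In each round, use fresh samples to form empirical means $\hat\mu_\rho$. By Chebyshev's inequality, $\mathrm{poly}(1/\beta,1/\theta)$ samples per round make all estimates accurate to $\beta/4$ for $32/\beta^2+1$ rounds, with probability $1-\theta$. We never run more rounds than this.

Stop if all $\|\hat\mu_\rho\|_2\le\beta/2$. Otherwise take a violating $\rho$ and set $u=\hat\mu_\rho/\|\hat\mu_\rho\|_2$, so that $\langle u,\mu_\rho\rangle\ge\beta/4$. Viewing $u$ as a matrix, replace $f$ by the projection onto the simplex of
$$f+\tfrac\beta4\,\mathbf 1\{p=\rho\}\,u\,\Phi .$$
Since $\|u\Phi\|_2\le1$, the loss $\mathbb E\|e_y-f\|_2^2$ drops by at least $\beta^2/16$. The loss lies in $[0,2]$, so the procedure stops in time. All norms and updates are sums of kernel values at sample points, and $f$ is evaluated by replaying the updates.

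At termination every $\|\mu_\rho\|_2\le\beta$, so
$$\sum_\rho\big\|\mathbb E[\mathbf 1\{p=\rho\}(e_y-\rho)\otimes\Phi]\big\|_2\le2\alpha.$$
The left side of (1) is then at most $2\alpha W+2\delta=4\delta$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Lemma 4.2

Let $\tau_r=a^{(\omega+1)^{tK^2-r}}$ for $0\le r\le tK^2$, and let $\tau_{-1}=0$. A node reached after $r$ stages stores an integer $s_{ij}$ for each pair, initially $t$. On its subcube we maintain
$$\|(H_i-H_j)^{>s_{ij}}\|\le r(n+1)^t\tau_{r-1}. \tag{4}$$

For each pair with $s_{ij}\ge1$, greedily find a maximal disjoint family of degree-$s_{ij}$ monomials of $H_i-H_j$ with coefficients of magnitude at least $\tau_r$. If every such family has at least $M$ members, the node becomes a leaf with scale $\tau_r$.

Otherwise choose a pair whose family is smaller, query the fewer than $tM$ variables in that family, and decrease $s_{ij}$ by one. By maximality, every large monomial of the old degree loses a variable. The small ones have total weight at most $(n+1)^t\tau_r$. Together with (F1), this gives (4) at each child.

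Each stage decreases $\sum s_{ij}$, so a path has at most $tK^2$ stages. At a leaf, the right side of (4) is at most $tK^2(n+1)^t\tau_r^{\omega+1}\le\tau_r^\omega$. Pairs with $s_{ij}=0$ are therefore close, and all other pairs are separated. ∎

**Exact version.** Replace "magnitude at least $\tau_r$" by "nonzero". The same construction gives a tree of depth at most $t^2K^2M$ such that, on each leaf, every pair has constant difference or is $M$-separated.

### C.2 Proof of Lemma 4.5

There are finitely many choices of window size, family sizes, degrees $s$ and witnesses, so we may fix one. Use the variables $u_{j,I}=e^{\hat A_j(I)}\in[e^{-\lambda},e^\lambda]$, and likewise $u'_{i,I}$. Each entry $e^{A_j(y)}=\prod_Iu_{j,I}^{y_I}$ is rational in these variables. Differences of the $u$'s are within constant factors of differences of coefficients.

Let $h$ be the sum of $|u_{i,I}-u_{j,I}|$ over all pairs and all $I$ larger than that pair's degree $s$. Let $\sigma$ be the minimum of $1$ and of the same differences over all witnesses. Then $h=O(\zeta)$ and $\sigma=\Omega(\tau)$. If $h=0$ and $\sigma>0$, the family is $M$-separated.

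For (a), Lemma 4.3 shows that $\det(V^\top V)+h=0$ implies $\sigma=0$. Apply (F4).

For (b), define $h$ and $\sigma$ over the pairs within both families. Apply Lemma 4.3 to the terms with nonzero coefficients. Since admissible polynomials have no constant term,
$$\Big\|\sum_lc_le^{A_l}-\sum_ic'_ie^{A'_i}\Big\|_2+h=0\quad\Longrightarrow\quad\sigma\,|c_j|\,\min_i\sum_I|u_{j,I}-u'_{i,I}|=0 .$$
Apply (F4) again. In both parts the base of the power is at most $1/2$, so increasing $E$ absorbs the multiplicative constants. ∎

### C.3 Proof of Lemma 4.6

Call a quantity *negligible* if its magnitude is at most $\zeta^{b}\tau^{-b'}$ for positive constants $b,b'$ that do not depend on $\omega$.

Let $\bar w_j$ be the probability of cluster $j$ given $\mathcal C$. Let $\bar P=\sum_j\bar w_jP_j(\cdot\mid\mathcal C)$, summing over representatives. By (F2), $\bar P$ is within $2\zeta$ of $P(\cdot\mid\mathcal C)$. Expectations below are under $\bar P$.

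Suppose the entries of $g$ are polynomials of degree at most $4k$ in the entries of $V$, with coefficients that are $O(1)$-bounded functions of $p$. Such a $g$ is bounded, so (1) gives
$$|\mathbb E\langle g,e_y-p\rangle|=O(\zeta). \tag{5}$$
Also $\mathbb E[e_y\mid\xi]=\sum_i\pi_iV_i/Z_i$, where $\pi(\xi)$ is the posterior of the cluster.

**Step 1: the prediction is near the span.** Apply (5) to the test (2) and use (3). This shows that $\mathbb E\|(\mathrm{Id}-VV^+)p\|_2^2=O(\zeta\tau^{-2E-1})$. Call $\xi$ *good* if $\|(\mathrm{Id}-VV^+)p\|_2\le\zeta^{1/4}$. By Markov's inequality, the probability that $\xi$ is not good is negligible.

**Step 2: large coefficients are decoded.** Put $\gamma=V^+p$, so $|\gamma_j|\le\tau^{-E'}$. Let $\Delta_j(\xi)$ be the distance from $A_j^\xi$ to $\texttt{Decode}(p(\xi))$, capped at $1$.

If $\xi$ is good and $\omega$ is large, rounding the true potentials and $\gamma$ toward zero on the grid gives a feasible point for `Decode`. The search therefore succeeds. Apply Lemma 4.5(b) to the true and returned families, with all coefficients multiplied by $\tau^{E'}$:
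$$\big(\tau^{E'+1}|\gamma_j|\Delta_j/4\big)^E\le3\zeta^{1/4}+2\zeta .$$
Thus $|\gamma_j|\Delta_j$ is negligible at every good $\xi$.

**Step 3: the sample's component is decoded.** Define
$$\varphi_j(\xi)=\prod_{A\in\texttt{Decode}(p(\xi))}\|V_j(\xi)-e^{A}\|_2^2 .$$
It satisfies $\Omega(\Delta_j^{2k})\le\varphi_j\le O(\Delta_j)$. Let $g$ be $\varphi_jZ_j$ times row $j$ of $\Gamma V^+$. Its degree in $V$ is at most $4k$, so (5) applies. Since $V^+V=\mathrm{Id}$,
$$\mathbb E\langle g,e_y\rangle=\mathbb E[\varphi_j\Gamma\pi_j],\qquad \mathbb E\langle g,p\rangle=\mathbb E[\varphi_jZ_j\Gamma\gamma_j].$$
The second expectation is negligible by Steps 1 and 2, and hence so is the first. By (3), $\bar w_j\,\mathbb E_{P_j(\cdot\mid\mathcal C)}[\Delta_j^{2k}]$ is negligible.

Choose $\omega$ so large that this last quantity is at most $\tau^{6k+2}$. Since $\bar w_j\ge\tau$, Markov's inequality gives $P_j(\Delta_j>\tau^3\mid\mathcal C)\le\tau$. ∎

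### C.4 Proof of Lemma 4.7

We specify Steps 2 and 3 of Algorithm 1 and prove their guarantee. Apply Lemma 4.2 to the true components. The algorithm enumerates polynomially many triples $(\mathcal C,T_0,\tau)$, which include those of the true leaves. Take $\theta$ to be a small constant times $(n+1)^{-t}$. With probability $0.99$, all calibrations on the true leaves succeed.

**A good reference point.** Fix $i$ with $w_i\ge\epsilon'$, a true leaf $\mathcal C$, and the representative $j$ of $i$ there. By (F3), $\bar w_j\ge w_iP_i(\mathcal C)\ge a\ge\tau$ when $c_0$ is small.

There are at most $(n+1)^t\le1/(2\tau)$ windows. So with probability at least $1/2$, a draw from $P_j(\cdot\mid\mathcal C)$ satisfies Lemma 4.6 on all of them. A draw from $P(\cdot\mid\mathcal C)$ does so with probability at least $\tau/2-2\zeta\ge\tau/4$. With probability $0.99$, the fresh samples contain such a point $x^*$ for every true leaf and every such $i$.

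**Matching windows.** For each sample $x^*$, the algorithm tries every $A^0$ in the decoded list for $T_0$. For each window $T=T_0\cup I$, it restricts the decoded polynomials by setting the coordinates in $T\setminus T_0$ as in $x^*$. It selects the one whose restriction is closest to $A^0$.

Take a good $x^*$ and an $A^0$ within $\tau^3$ of the true local potential. The correct member for $T$ has restriction within $2\tau^3$ of $A^0$. Since $M>t$, some witness separating it from any other member survives the restriction. By (F1), every other member is at distance at least $\tau/4-2\zeta-2\tau^3>2\tau^3$. So the correct member is selected.

**Interpolation.** Let $x^{*\oplus I}$ be $x^*$ with the coordinates in $I$ flipped. The selected polynomial gives $H_j(x^{*\oplus I})-H_j(x^*)$ to within $2\tau^3$. In the variables $z_v=(1-x_vx^*_v)/2$, the coefficient of $\prod_{v\in I}z_v$ in $H_j|_{\mathcal C}$, for $I\ne\emptyset$, is
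$$\sum_{J\subseteq I}(-1)^{|I\setminus J|}\big(H_j(x^{*\oplus J})-H_j(x^*)\big).$$
Substituting the estimates gives a polynomial $G_{\mathcal C}$ with
$$\|G_{\mathcal C}-H_i|_{\mathcal C}\|\le2^{t+1}(n+1)^t\tau^3+\zeta=O(a).$$

**Joining leaves.** Enumerate all trees of the allowed depth and all choices of one recovered polynomial per leaf. Also enumerate the constant term of each $G_{\mathcal C}$ on a grid of mesh $a$ in $[-\lambda n,\lambda n]$, taking $\hat H_i(\emptyset)=0$ without loss of generality. Form $\sum_{\mathcal C}\mathbf 1_{\mathcal C}G_{\mathcal C}$ and discard the monomials of degree above $t$.

There are $O(1)$ leaves, and the coefficients of each $\mathbf 1_{\mathcal C}$ have absolute sum $1$. So there are polynomially many choices, and one is within $O(a)$ of $H_i$. Scale down any polynomial whose width exceeds $\lambda$. For the correct choice this adds error $O(an)$, so the total is at most $\epsilon'$ for small $c_0$.

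Every $\zeta$ is at least $(\epsilon'/n)^{O(1)}$, so Lemma 3.1 gives the stated running time. ∎

### C.5 Proof of Lemma 4.8

Let $\eta$ be a small constant times $\epsilon/(n+1)^t$. A *candidate* is a mixture of $k$ members of $\mathcal L$ with weights on a grid of mesh at most $\epsilon'$. By (F2), some candidate $P^\circ$ is within $O(\epsilon')$ of $P$.

**Comparing two candidates.** Let candidate $Q$ have polynomials $G_1,\dots,G_k$ and weights $u_1,\dots,u_k$. Let a rival have polynomials $G_{k+1},\dots,G_{2k}$. Apply Lemma 4.2 to these $2k$ known polynomials, with $a=\eta$ and $\omega\ge2E+E'+5$.

For a mixture $Q'=\sum_{i\le 2k} u'_iP_{G_i}$, a leaf $\mathcal C$ and a cluster $r$, put
$$Q'(\mathcal C,r)=\sum_{i\in r}u'_iP_{G_i}(\mathcal C).$$
Use the core of $\mathcal C$ as the window, and define $V$ and $Z_r$ from the representatives. Let $U$ consist of the core and the coordinates fixed by $\mathcal C$. For $i\in r$ define the computable functions
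$$g(x)=\mathbf 1_{\mathcal C}(x)\,Z_r(\xi)\,V^+(\xi)_{r,y},\qquad \psi_i(x)=\frac1{P_{G_i}(\mathcal C\mid x_{[n]\setminus U})}.$$
Let $\hat m$ and $\hat s_i$ be the empirical means of $g$ and $g\psi_i$. We say that $Q$ *passes* against the rival if, for every $(\mathcal C,r)$ with $\hat m\ge\eta$, all $\hat s_i$ are positive and
$$\Big|\hat m-\sum_{i\in r,\ i\le k}u_i\,\hat m/\hat s_i\Big|\le\eta. \tag{6}$$
The algorithm returns any candidate that passes against every rival.

**Accuracy of the statistics.** Suppose that either side is $P^\circ$. On $\mathcal C$, the conditional mean of $g$ given $\xi$ is $1$ under the representative of $r$ and $0$ under the other representatives. By (3), $|g|\le\tau^{-E'}$. The function $\psi_i$ does not depend on $y$, is $O(1)$ by (F3), and has mean $1/P_{G_i}(\mathcal C)$ under $P_{G_i}(\cdot\mid\mathcal C)$.

Replacing each component by its representative costs $O(\zeta\tau^{-E'})=O(\eta^5)$. Therefore
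$$\mathbb E_{P^\circ}[g]=P^\circ(\mathcal C,r)\pm O(\eta^5),\qquad \mathbb E_{P^\circ}[g\psi_i]=\frac{P^\circ(\mathcal C,r)}{P_{G_i}(\mathcal C)}\pm O(\eta^5).$$
Let $\tau_{\min}=\eta^{O(1)}$ be the smallest possible scale, and set $\epsilon'=\eta^5\tau_{\min}^{E'}$. Passing from $P^\circ$ to $P$ then costs another $O(\eta^5)$.

By Hoeffding's inequality and a union bound, polynomially many samples put all these empirical means within $\eta^3$ of the displayed main terms, with probability $0.95$. Whenever $\hat m\ge\eta$, it follows that $\hat s_i>0$ and $\hat m/\hat s_i=P_{G_i}(\mathcal C)\pm O(\eta^2)$. The left side of (6) is then
$$|P^\circ(\mathcal C,r)-Q(\mathcal C,r)|\pm O(\eta^2).$$

**Correctness.** This shows that $P^\circ$ passes against every rival. Now suppose $Q$ passes against $P^\circ$. Then $P^\circ(\mathcal C,r)-Q(\mathcal C,r)\le2\eta$ on every tested pair. The same holds on every untested pair, because there $P^\circ(\mathcal C,r)\le2\eta$. Both sets of masses sum to one, so (F2) gives
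$$\mathrm{TV}(P^\circ,Q)\le\sum_{\mathcal C,r}\big(P^\circ(\mathcal C,r)-Q(\mathcal C,r)\big)_++O(\eta)=O(\eta).$$
Hence $\mathrm{TV}(P,Q)\le\epsilon$. ∎

### C.6 Proofs of Theorem 4.9 and Corollary 4.10

The theorem is Lemma 4.7 followed by Lemma 4.8. The flat profile gives the general bound in the corollary.

If $|\hat H(I)|\le L'q_v(I)$ for all non-exceptional $I\ni v$, then $q$ covers $H$ with $\kappa\le\lambda L'$. In (a), use the flat profile and $L'=tL$. In (b), take $q_v$ uniform on the edges at $v$ and $L'=L$. In (c), take $q_v(\{u,v\})\propto\|u-v\|_2^{-D}$ and $L'=O(L\log n)$. In (b) and (c), the external field is one more exceptional set.

In each case $\kappa=(\log n)^{O(1)}$, and so $\kappa^{O(\ell(n/\epsilon))}=\mathrm{poly}(n/\epsilon)$. ∎

## Appendix D. Deferred Proofs

### D.1 Proof of Lemma 4.3

We use induction on $t$, for all $K$ at once. If $t=0$, a separated family has at most one member and the claim is immediate. Let $t\ge1$. For a coordinate $v$, superscripts $\pm$ denote restriction to $x_v=\pm1$. By (F1), fixing one variable leaves an $M$-separated family $(M-1)$-separated.

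**Step 1: short sums of lower-degree terms.** *There is $B(K)$ such that, if a term $\pm e^R$ of degree at most $t$ is a sum of at most $K$ terms of degree at most $t-1$, then $R$ has at most $B(K)$ disjoint monomials of degree $t$.*

Apply the exact version of Lemma 4.2 to the summands, with separation parameter $M(t-1,K)+1$. Let $B(K)$ be its depth bound, and restrict to any leaf. Merge proportional summands and delete zeros. What remains is a nonempty separated family $(\sigma_le^{A_l})_l$ with sum $\pm e^R$. For every free coordinate $v$,
$$\sum_l\sigma_le^{A_l^+}=\sum_l\sigma_le^{A_l^-+R^+-R^-}.$$
Since $\deg(R^+-R^-)\le t-1$, both sides are $M(t-1,K)$-separated families of degree at most $t-1$. By induction they are equal.

Average their exponents, and let $\bar A$ be the mean of the $A_l$. We obtain $\bar A^+=\bar A^-+R^+-R^-$. So $R-\bar A$ depends on no free coordinate, and $R$ has degree at most $t-1$ on the leaf. Every degree-$t$ monomial of $R$ therefore contains one of the at most $B(K)$ fixed variables.

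**Step 2: an elimination schedule.** For a polynomial $A$ and a coordinate $v$, define
$$\partial_{A,v}f=(fe^{-A})^+-(fe^{-A})^-.$$
This replaces a term with exponent $G$ by two *children*, with exponents $(G-A)^\pm$. If $G-A$ is constant, the children cancel and we delete them. Say that a collection of terms has *diameter* at most $s$ if all differences of its exponents have degree at most $s$.

*There is $N(s,L)$ such that any collection of at most $L$ terms with diameter at most $s$ can be deleted, with all its descendants, in at most $N(s,L)$ operations. At each operation we choose $A$ among the exponents of the current descendants, and $v$ may then be arbitrary.*

Clearly $N(0,L)=1$ works. For $s\ge1$, split the collection into at most $L$ subcollections of diameter at most $s-1$.

If $A$ is an exponent from the collection, every $G-A$ has degree at most $s$, so the children have diameter at most $s$. The degree-$s$ part of $(G-A)^\pm$ consists of the degree-$s$ monomials of $G-A$ that avoid $v$. It is the same for both signs and for all $G$ in one subcollection. Thus the descendants of each subcollection keep diameter at most $s-1$.

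Delete the subcollections in turn, by induction on $s$. Sizes at most double at each operation. So we may take $N(s,L)=n_L$, where
$$n_0=0,\qquad n_{i+1}=n_i+N(s-1,L2^{n_i}).$$

**Step 3: linear independence.** Put $N=N(t,K)$ and
$$M_1(K)=\max\{M(t-1,K),\ N+B(K2^N)+1\}.$$
Suppose a nonempty $M_1(K)$-separated family of at most $K$ terms sums to zero. Group the terms by the degree-$t$ parts of their exponents, and let $F$ be the sum of one group. Dividing that group by one of its members gives a separated family of degree at most $t-1$. By induction, $F\not\equiv0$.

Run the schedule of Step 2 on all the other terms, applying each operation to $F$ as well. We show that $v$ can always be chosen to keep $F\not\equiv0$.

At any stage, $F$ is a sum of at most $K2^N$ terms whose exponents have a common degree-$t$ part $G$. Let $A$ be the exponent chosen by the schedule. The degree-$t$ part of $A-G$ comes from a difference between two original groups, with the monomials that meet the used coordinates removed. It therefore has more than $B(K2^N)$ disjoint monomials.

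If $Fe^{-A}$ were a constant $c$, then $c\ne0$, and $ce^{A-G}=Fe^{-G}$ would be a sum of at most $K2^N$ terms of degree at most $t-1$. This contradicts Step 1. So $Fe^{-A}$ depends on some coordinate $v$, and $\partial_{A,v}F\not\equiv0$.

After at most $N$ operations only $F$ remains, and it is nonzero. But the operations are linear and the original sum was zero, which is a contradiction. Nonzero multiples of terms are terms, so every $M_1(K)$-separated family of at most $K$ terms is linearly independent.

**Step 4: uniqueness.** Put $D_0=4t^2K^2M_1(2K)$ and $M(t,K)=2D_0+1$. Let $\mathcal F,\mathcal F'$ be $M(t,K)$-separated families with the same sum. Apply the exact version of Lemma 4.2 to all their exponents, with parameter $M_1(2K)$. The tree has depth at most $D_0$.

On a leaf $\mathcal C$, group proportional terms. No group contains two members of the same family, since $M(t,K)>D_0$. By Step 3, each group cancels. So there is a bijection $\chi_{\mathcal C}:\mathcal F\to\mathcal F'$ that pairs terms which are equal on $\mathcal C$. We use the same symbol for the induced map on exponents.

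We prove by downward induction on $s$ that
$$\deg\big(A-\chi_{\mathcal C}(A)\big)\le s\quad\text{for all }A\text{ and all leaves }\mathcal C. \tag{7}$$
This holds for $s=t$. Assume it for some $s\ge1$, and write $A\sim G$ if $\deg(A-G)\le s-1$.

Take exponents $A,G$ of $\mathcal F$ and any leaves $\mathcal C,\mathcal C'$. Put $A'=\chi_{\mathcal C}(A)$ and $G'=\chi_{\mathcal C'}(G)$. The polynomial $A-A'$ has degree at most $s$ and vanishes on $\mathcal C$. So each of its degree-$s$ monomials contains a variable fixed by $\mathcal C$. The same holds for $G-G'$ and $\mathcal C'$.

If $A\sim G$, then $A'-G'$ has degree at most $s$, and its degree-$s$ monomials all meet a set of at most $2D_0$ variables. Separation of $\mathcal F'$ forces $A'\sim G'$. The converse follows in the same way from separation of $\mathcal F$.

Hence all the maps $\chi_{\mathcal C}$ send a given $\sim$-class $\mathcal A$ onto the same class $\mathcal A'$. It follows that
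$$\sum_{A\in\mathcal A}A=\sum_{A'\in\mathcal A'}A'$$
on every leaf, and therefore on the whole cube. The two classes have equal size, and the members of each share their part of degree at least $s$. These two parts must be equal, which is (7) for $s-1$.

At $s=0$, each difference $A-\chi_{\mathcal C}(A)$ is a constant that vanishes on $\mathcal C$, so it is zero. Paired terms also have the same sign. Thus $\mathcal F=\mathcal F'$. ∎
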